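# A Square-Root Law for Predictor Steps in QSDP and the Trade-off between Dikin-Type and Newton Centering Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie and Yuan solve convex quadratic semi-definite programs (QSDP) of order $n$ by switching between Dikin-type and Newton centering steps. From the central path, their algorithm divides the duality gap by $e^L$ in $O(\sqrt n\,L)$ iterations. We determine how far each kind of step can be economized. Allow $M$ centering steps, each of length at most one or chosen by exact line search. For $n\geqslant34$ and $L\geqslant1$, the worst-case number of Dikin-type steps is then $\Theta(\sqrt n\,L+nL^2/(M+L))$, with the best step-lengths and no neighborhood condition. The obstruction is not special to the Dikin-type direction. For every quadratic term we construct a problem with two diagonal blocks on which any $k$ block diagonal Nesterov–Todd steps with negative semi-definite right-hand sides, started at a central point of small gap, remove only a fraction $O(\sqrt{k/n})$ of the gap. For large $n$ the same trade-off follows for all such predictors and for arbitrary block diagonal correctors that do not reduce the gap, provided that the gap stays small and the largest eigenvalue of $XS$ stays within a constant factor of the mean.

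**Keywords:** semi-definite programming, quadratic term, predictor step, corrector step, Dikin-type step, Newton centering step, lower bound

**AMS subject classification:** 90C22, 90C51, 90C60

## 1. Introduction

A convex quadratic semi-definite program has the form

$$\text{(QSDP)}\qquad \min\ \langle C,X\rangle+\tfrac12\langle\varphi(X),X\rangle\quad\text{s.t.}\quad\langle A_i,X\rangle=b_i,\ \ i=1,\dots,m,\quad X\succeq0. \tag{1.1}$$

All matrices are real, symmetric and of order $n$, and $\langle A,B\rangle=\mathrm{Tr}(AB)$. The following is assumed in the whole paper.

**Assumption 1.** The linear operator $\varphi$ on symmetric matrices is self-adjoint and positive semi-definite, and $A_1,\dots,A_m$ are linearly independent.

A pair $(X,S)$ is *strictly feasible* if $X\succ0$, $S\succ0$, $X$ satisfies the constraints of (1.1), and

$$\sum_{i=1}^m y_iA_i+S=C+\varphi(X) \tag{1.2}$$

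for some $y$. Its duality gap is $g=\langle X,S\rangle$, and we put $\mu=g/n$. The pair is *central* if $XS=\mu I$. For $\rho>0$, the potential function satisfies

$$\Psi(X,S)=(n+\rho)\log g-\log\det(XS)\geqslant\rho\log g+n\log n, \tag{1.3}$$

with equality at central pairs.

Let $W\succ0$ be the scaling matrix of Nesterov and Todd [9], so that $V=W^{-1/2}XW^{-1/2}=W^{1/2}SW^{1/2}$. For a step $(\Delta X,\Delta S)$ that preserves the linear equations in (1.1) and (1.2), write $\mathrm dX=W^{-1/2}\Delta XW^{-1/2}$ and $\mathrm dS=W^{1/2}\Delta SW^{1/2}$. Then

$$\langle\mathrm dX,\mathrm dS\rangle=\langle\varphi(\Delta X),\Delta X\rangle\geqslant0. \tag{1.4}$$

Consequently, for each symmetric $R$ there is exactly one such step with

$$\mathrm dX+\mathrm dS=R. \tag{1.5}$$

The step-length, which is common to $X$ and $S$, is absorbed into $R$. A *Dikin-type step* has $R=-tV^3$ with $t$ real. A *Newton centering step* of length $\beta$ has $R=\beta(\mu V^{-1}-V)$.

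Suppose that the gap is to be divided by $e^L$, starting from a central pair. For linear and convex quadratic programming, Monteiro, Adler and Resende [8] show that $O(nL^2)$ affine scaling steps ($R=-tV$) suffice. The Dikin-type step of Jansen, Roos and Terlaky [5] needs $O(nL)$ iterations for linear programming, and de Klerk, Roos and Terlaky [3] extend it to semi-definite programming. Alternating predictor and centering steps gives $O(\sqrt n\,L)$, as in Mizuno, Todd and Ye [6].

Nie and Yuan [10] obtain the last bound for (QSDP). Their algorithm takes a Dikin-type step if $\lambda_{\max}(XS)/\lambda_{\min}(XS)\leqslant K_0=(7+3\sqrt5)/2$, and a Newton centering step otherwise. The step-length minimizes $\Psi$, with $\rho=\sqrt{nK_0}$, over an interval containing zero.

A centering step never reduces the gap. How many of them are really needed, and could a better predictor replace them?

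Several lower bounds are known for linear programming. Todd and Ye [11] prove that a class of long-step primal–dual methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Bertsimas and Luo [2] show that the $O(\sqrt n\,L)$ bound is tight for several potential reduction algorithms. Examples with a strongly bent central path are given in [1,4]. These results concern the total number of iterations, and they do not separate the two kinds of steps. We separate them, for the following class of predictors.

**Definition 2.** A step between strictly feasible pairs is a *predictor step* if $\mathrm dX+\mathrm dS\preceq0$.

This includes Dikin-type and affine scaling steps of any nonnegative length. The right-hand side need not commute with $V$, and it may be chosen with complete knowledge of the problem.

Our first result is a square-root law (theorem 5). For every $\varphi$ there is a problem with two diagonal blocks on which $k$ block diagonal predictor steps, started at a central pair of small gap, remove at most the fraction $40\sqrt{k/n}$ of the gap. The iterates may come arbitrarily close to the boundary.

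Our second result (theorems 8 and 12) answers the first question. Let $n\geqslant34$ and $L\geqslant1$, and allow $M$ centering steps, each of length at most one or chosen by exact line search. From a central pair, the worst-case number of Dikin-type steps is then

$$\Theta\Big(\sqrt n\,L+\frac{nL^2}{M+L}\Big). \tag{1.6}$$

For each $n$, one problem gives the lower bound for all $L$ and $M$. Thus $O(L)$ centering steps gain only a constant factor over none, and the complexity $O(\sqrt n\,L)$ requires a constant fraction of all steps to be centering steps.

For large $n$, theorem 6 extends this lower bound to all block diagonal predictors and all block diagonal correctors that do not reduce the gap, as long as the gap stays small and $\lambda_{\max}(XS)=O(\mu)$. Our example uses a semi-definite block of order two, so no claim is made for linear programming.

Section 2 describes the example, and section 3 proves the square-root law. Section 4 deduces the trade-off for general predictors. Section 5 treats Dikin-type and Newton centering steps with no condition on the eigenvalues. Section 6 gives an algorithm that attains (1.6) on every QSDP.

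## 2. The example and its central path

Let $n\geqslant3$ and $N=n-2$, and fix any $\varphi$. Choose the constraints so that their solutions are the matrices

$$X=\begin{pmatrix}1&u\\u&w\end{pmatrix}\oplus uI_N=E_{11}+uF_1+wF_2,\qquad u,w\in\Re. \tag{2.1}$$

Here $E_{ij}$ are the matrix units, $F_1=E_{12}+E_{21}+(0\oplus I_N)$ and $F_2=E_{22}$. The feasible region is the half parabola $u\geqslant0$, $w\geqslant u^2$, with the first inequality repeated $N$ times. Moving a central path by repeating constraints is the device used in [4].

Put $h_{ij}=\langle\varphi(F_i),F_j\rangle$ and $c=1+4n\max|h_{ij}|$. Our example is

$$(\mathrm E_\varphi)\qquad\min\ cw+\tfrac12\langle\varphi(X-E_{11}),X-E_{11}\rangle\quad\text{s.t.}\quad X\text{ has the form (2.1)},\quad X\succeq0. \tag{2.2}$$

Up to an additive constant, this is (1.1) with $C=cE_{22}-\varphi(E_{11})$. Equation (1.2) becomes

$$\langle S,F_1\rangle=h_{11}u+h_{12}w,\qquad S_{22}=c+h_{12}u+h_{22}w, \tag{2.3}$$

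where $S_{ij}$ denotes an entry of $S$. Therefore

$$g=S_{11}+cw+Q,\qquad Q=h_{11}u^2+2h_{12}uw+h_{22}w^2\geqslant0. \tag{2.4}$$

The objective is at least $cw$, and $\det X\leqslant w^{n/2}$. Hence the objective minus $\mu\log\det X$ has an interior minimizer for each $\mu>0$. Together with $S=\mu X^{-1}$ it forms a central pair.

We call a pair *block diagonal* if $S$, like $X$, is a direct sum of blocks of orders $2$ and $N$. Central pairs are block diagonal. At a block diagonal pair, $W$, $V$ and $\mathrm dX$ are block diagonal, so a step preserves this structure exactly when $R$ is block diagonal. In particular, Dikin-type and Newton centering steps preserve it.

## 3. Predictor steps and their properties

We need two facts about a predictor step.

**Lemma 3.** Consider a predictor step between block diagonal pairs. Let $\bar X,\bar S$ be corresponding diagonal blocks of order $r$ before the step, and let $\bar X^+,\bar S^+$ be these blocks after it. Then

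$$\langle\bar X^+,\bar S^+\rangle\leqslant\langle\bar X,\bar S\rangle, \tag{3.1}$$

$$\mathrm{Tr}(\bar X^{-1}\bar X^+)+\mathrm{Tr}(\bar S^{-1}\bar S^+)\leqslant2r. \tag{3.2}$$

*Proof.* Restrict all matrices to the block. The matrices $V+\mathrm dX$ and $V+\mathrm dS$ are positive definite, so their mean satisfies $0\prec V+R/2\preceq V$. Thus

$$\langle V+\mathrm dX,V+\mathrm dS\rangle\leqslant\|V+R/2\|_F^2\leqslant\|V\|_F^2,$$

which is (3.1). The left side of (3.2) equals $2r+\mathrm{Tr}(V^{-1}R)\leqslant2r$. □

Along a sequence of block diagonal strictly feasible pairs of $(\mathrm E_\varphi)$, write the small blocks as

$$\bar X_j=\begin{pmatrix}1&u_j\\u_j&u_j^2+a_j\end{pmatrix},\qquad\bar S_j=\begin{pmatrix}s_jq_j^2+d_j/s_j&-s_jq_j\\-s_jq_j&s_j\end{pmatrix}. \tag{3.3}$$

Their determinants are $a_j>0$ and $d_j>0$, and

$$\langle\bar X_j,\bar S_j\rangle=s_ja_j+d_j/s_j+s_j(u_j-q_j)^2. \tag{3.4}$$

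With $\Delta u_j=u_{j+1}-u_j$ and $\Delta q_j=q_{j+1}-q_j$, direct multiplication turns (3.2) into

$$\frac{a_{j+1}}{a_j}+\frac{s_{j+1}}{s_j}+\frac{s_jd_{j+1}}{s_{j+1}d_j}+\frac{(\Delta u_j)^2}{a_j}+\frac{s_js_{j+1}(\Delta q_j)^2}{d_j}\leqslant3. \tag{3.5}$$

So every movement of $u$ or $q$ is paid for by a decrease of $a_jd_j$. Without a neighborhood condition this product has no lower bound, and $u$ and $q$ might advance in turns, each while its own determinant is large. To limit such behavior, we follow a weighted mean of $u$ and $q$ whose weight reacts more and more slowly as the product decreases.

**Lemma 4.** Let $k\geqslant1$ and $T>0$. Suppose that (3.5) holds for $0\leqslant j<k$, and that $s_j\geqslant0.9$ and $\max\{a_j,d_j,(u_j-q_j)^2\}\leqslant T$ for $0\leqslant j\leqslant k$. Then

$$\max\{|u_k-u_0|,\ |q_k-q_0|\}\leqslant9\sqrt{kT}. \tag{3.6}$$

*Proof.* Define

$$t_j=\max\Big\{0,\log\frac{a_{j+1}}{a_j}\Big\},\qquad\delta_j=\frac{(\Delta u_j)^2}{a_j}+\frac{s_js_{j+1}(\Delta q_j)^2}{d_j}+\frac{t_j^2}2.$$

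Since $t_j^2/2\leqslant a_{j+1}/a_j$, inequality (3.5) gives $\delta_j\leqslant3$. The first term of (3.5) is at least $1+\log(a_{j+1}/a_j)+t_j^2/2$. Applying $y\geqslant1+\log y$ to the next two terms, we obtain

$$\log(a_{j+1}d_{j+1})\leqslant\log(a_jd_j)-\delta_j. \tag{3.7}$$

Let

$$\xi_j=\tfrac32+\log\frac T{a_j},\qquad\zeta_j=\tfrac32+\log\frac T{d_j},\qquad\Lambda_j=3+\sum_{i<j}\delta_i.$$

Then $\xi_j,\zeta_j\geqslant3/2$, and (3.7) shows that $\xi_j+\zeta_j\geqslant\Lambda_j$. Hence the weight $\pi_j=\min\{1,\xi_j/\Lambda_j\}$ satisfies

$$0\leqslant\pi_j\leqslant\xi_j/\Lambda_j,\qquad0\leqslant1-\pi_j\leqslant\zeta_j/\Lambda_j. \tag{3.8}$$

Put $\epsilon_j=(1/\Lambda_j-1/\Lambda_{j+1})^{1/2}$. We have $\Lambda_j\leqslant\Lambda_{j+1}\leqslant2\Lambda_j$ and $\sum_j\epsilon_j^2\leqslant1/3$, so that

$$\frac{\sqrt{\delta_j}}{\Lambda_{j+1}}\leqslant\epsilon_j,\qquad\frac{\sqrt{\delta_j}}{\Lambda_j}\leqslant\sqrt2\,\epsilon_j,\qquad\sum_{j<k}\epsilon_j\leqslant\sqrt{k/3}. \tag{3.9}$$

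The mean $p_j=\pi_ju_j+(1-\pi_j)q_j$ has increments

$$p_{j+1}-p_j=\big[\pi_j\Delta u_j+(1-\pi_j)\Delta q_j\big]+(\pi_{j+1}-\pi_j)(u_{j+1}-q_{j+1}). \tag{3.10}$$

First consider the bracket. The maximum of $x^2e^{3/2-x}$ over $x\geqslant0$ is $4e^{-1/2}$. Thus both $\xi_j^2a_j$ and $\zeta_j^2d_j$ are at most $4e^{-1/2}T$. By (3.8) and the Cauchy–Schwarz inequality, the absolute value of the bracket is at most

$$\frac{\sqrt{\delta_j}}{\Lambda_j}\Big(\xi_j^2a_j+\frac{\zeta_j^2d_j}{0.81}\Big)^{1/2}\leqslant\frac{\sqrt{6T\delta_j}}{\Lambda_j}\leqslant\sqrt{12T}\,\epsilon_j.$$

By (3.9), these bounds add up to at most $2\sqrt{kT}$.

Next consider the change of weight. Since $\xi_{j+1}\geqslant\xi_j-t_j\geqslant\pi_j\Lambda_j-t_j$, we have $\pi_{j+1}\geqslant(\pi_j\Lambda_j-t_j)/\Lambda_{j+1}$. Therefore

$$\pi_j-\pi_{j+1}\leqslant\frac{\delta_j+t_j}{\Lambda_{j+1}}\leqslant\frac{(\sqrt3+\sqrt2)\sqrt{\delta_j}}{\Lambda_{j+1}}\leqslant\sqrt{12}\,\epsilon_j.$$

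The decreases of $\pi_j$ thus add up to at most $2\sqrt k$. Because $\pi_j\in[0,1]$, it follows that $\sum_{j<k}|\pi_{j+1}-\pi_j|\leqslant1+4\sqrt k$.

Summing (3.10) now gives $|p_k-p_0|\leqslant(1+6\sqrt k)\sqrt T$. Both $u_j$ and $q_j$ lie within $\sqrt T$ of $p_j$, and $3+6\sqrt k\leqslant9\sqrt k$. This proves (3.6). □

**Theorem 5 (square-root law).** Let $\Gamma\geqslant1$. Start from a block diagonal strictly feasible pair of $(\mathrm E_\varphi)$ which has gap $g_0\leqslant c$ and satisfies

$$\lambda_{\max}(XS)\leqslant\Gamma\mu. \tag{3.11}$$

After any $k$ block diagonal predictor steps, the gap satisfies

$$g_k\geqslant\Big(1-40\sqrt{\Gamma k/n}\Big)g_0. \tag{3.12}$$

*Proof.* Let $x=\sqrt{\Gamma k/n}$. We may assume that $k\geqslant1$ and $x<1/40$, so that $n>1600$. Dividing the objective and $S$ by $c$ multiplies $V$, $\mathrm dX$ and $\mathrm dS$ by $c^{-1/2}$, and so preserves predictor steps. Hence we may also assume that $c=1$ and $|h_{ij}|\leqslant1/(4n)$.

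By (3.1), applied to both blocks, all gaps are at most $g_0\leqslant1$. Then (2.4) gives $u_j^2<w_j\leqslant g_j\leqslant1$. From (2.3) and (2.4),

$$|s_j-1|\leqslant\frac1{2n},\qquad0\leqslant Q_j\leqslant\frac{g_j}n,\qquad g_j=u_j^2+s_jq_j^2+a_j+\frac{d_j}{s_j}+Q_j. \tag{3.13}$$

By (3.1) and (3.11), $\langle\bar X_j,\bar S_j\rangle\leqslant2\Gamma g_0/n$ for all $j$. Formula (3.4) shows that lemma 4 applies with $T=9\Gamma g_0/(4n)$, and also that $a_0+d_0/s_0\leqslant T$.

Let $r_j=(u_j^2+q_j^2)^{1/2}$. Lemma 4 gives $|r_k-r_0|\leqslant9\sqrt{2kT}\leqslant19.1\,x\sqrt{g_0}$. By (3.13),

$$r_0^2\geqslant\Big(1-\frac1{2n}\Big)\Big(1-\frac1n-\frac{9\Gamma}{4n}\Big)g_0\geqslant(1-4x^2)g_0.$$

Hence $r_0\geqslant(1-0.1x)\sqrt{g_0}$ and $r_k\geqslant(1-19.2x)\sqrt{g_0}>0$. Using (3.13) once more,

$$g_k\geqslant\Big(1-\frac1{2n}\Big)r_k^2\geqslant(1-x)(1-38.4x)g_0\geqslant(1-40x)g_0.\qquad\square$$

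Condition (3.11) is imposed at the starting pair only. In particular, from a central pair with $g_0\leqslant c$, halving the gap takes at least $n/6400$ block diagonal predictor steps, however their directions and lengths are chosen.

## 4. The number of corrector steps

We now allow the predictor steps to be interrupted by *correctors*. A corrector is any move to another block diagonal strictly feasible pair. It may consist of many Newton steps, or be an exact return to the central path, and it is counted once. A *run* is a maximal group of consecutive predictor steps.

**Theorem 6.** Consider a sequence of block diagonal strictly feasible pairs of $(\mathrm E_\varphi)$, with gaps at most $c$, formed by $P$ predictor steps and $M$ correctors. Suppose that the predictor steps together decrease $\log g$ by at least $L\geqslant1$. Let $\Gamma\geqslant1$.

(a) If (3.11) holds at the start of every run, then

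$$P\geqslant\frac n{6400\,\Gamma}\min\Big\{1,\frac{L^2}{M+1}\Big\}. \tag{4.1}$$

(b) If (3.11) holds at the start of every predictor step and $n\geqslant6400\,\Gamma$, then

$$P\geqslant\max\Big\{\frac L{60}\sqrt{\frac n\Gamma},\ \frac{nL^2}{9600\,\Gamma(M+L)}\Big\}. \tag{4.2}$$

*Proof.* Let $k_0=\lfloor n/(6400\,\Gamma)\rfloor$. We have $-\log(1-y)\leqslant3y/2$ on $[0,1/2]$. By theorem 5, a group of $k\leqslant k_0$ consecutive predictor steps whose starting pair satisfies (3.11) decreases $\log g$ by at most $60\sqrt{\Gamma k/n}$. If the predictor steps can be divided into $J$ such groups, the Cauchy–Schwarz inequality yields

$$PJ\geqslant\frac{nL^2}{3600\,\Gamma}. \tag{4.3}$$

In case (a), if some run has more than $k_0$ steps then $P>n/(6400\,\Gamma)$. Otherwise (4.3) holds with $J\leqslant M+1$.

In case (b), cut each run into groups of $k_0$ steps and at most one shorter group. Since $J\leqslant P$, (4.3) gives the first bound in (4.2). Moreover $k_0\geqslant n/(12800\,\Gamma)$, so

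$$J\leqslant M+1+P/k_0\leqslant\max\{2(M+1),\ 25600\,\Gamma P/n\}.$$

By (4.3), either $P\geqslant nL^2/(7200\,\Gamma(M+1))$ or $P\geqslant nL/(9600\,\Gamma)$. Each alternative implies the second bound. □

If the correctors do not reduce the gap, the hypothesis on $L$ holds whenever the final gap is at most $e^{-L}$ times the initial one. This shows that no choice of the quadratic term, not even $\varphi(X)=X$, improves the worst case of the algorithm in [10].

**Corollary 7.** Let $n\geqslant44800$ and let $\varphi$ be arbitrary. Start the Nie–Yuan algorithm on $(\mathrm E_\varphi)$ at a central pair with gap at most $c$. For every $L\geqslant1$, it needs at least $\sqrt n\,L/160$ Dikin-type steps to divide the gap by $e^L$.

*Proof.* The potential does not increase, so by (1.3) the gap stays at most $c$. Dikin-type steps of nonnegative length are predictor steps, and they start where (3.11) holds with $\Gamma=7>K_0$. Treat all other steps as correctors. They have $\langle V,R\rangle\geqslant0$, so the new gap $g+\langle V,R\rangle+\langle\mathrm dX,\mathrm dS\rangle$ is at least $g$ by (1.4). Now apply (4.2). □

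## 5. Dikin-type and Newton centering steps without a neighborhood

For these two steps, condition (3.11) can be dropped and the constants become much better. Call a sequence of strictly feasible pairs *admissible* if it starts at a central pair and each step is one of the following:

- a Dikin-type step of any real length;
- a Newton centering step whose length is at most one, or minimizes $\Psi$ over an interval containing zero.

We use $(\mathrm E_0)$, the example with $\varphi=0$ and $c=1$. Consider the pairs with $X$ as in (2.1) and

$$S=\begin{pmatrix}w&-u\\-u&1\end{pmatrix}\oplus\frac{2u}NI_N. \tag{5.1}$$

They satisfy (2.3), and

$$XS=aI_2\oplus\nu I_N,\qquad a=w-u^2,\qquad\nu=2u^2/N,\qquad g=2w.$$

Put $z=a/\nu$. The central pairs are those with $z=1$, and $z\leqslant1$ is equivalent to $a\leqslant\mu$.

At such a pair $V$ is scalar on each block, so for block diagonal steps (1.5) reads $\Delta X\,S+X\Delta S=W^{1/2}VRW^{-1/2}$. For both kinds of steps $VR$ has the form $\sigma_1I_2\oplus\sigma_2I_N$. The equation is then solved by the step within the affine family (2.1), (5.1) that has

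$$\Delta w-2u\Delta u=\sigma_1,\qquad4u\Delta u/N=\sigma_2. \tag{5.2}$$

By uniqueness, admissible sequences stay in this family. After the step,

$$a^+=a+\sigma_1-(\Delta u)^2. \tag{5.3}$$

**Theorem 8.** Let $n\geqslant34$ and $L\geqslant1$. Suppose that an admissible sequence for $(\mathrm E_0)$, with $P$ Dikin-type steps and $M$ Newton centering steps, divides the gap by at least $e^L$. Then

$$P\geqslant\max\Big\{\frac{\sqrt{n-2}\,L}5,\ \frac{(n-2)L^2}{30(M+L)}\Big\}. \tag{5.4}$$

*Proof.* We first show that both steps preserve the inequality $z\leqslant1$.

For a centering step, $\sigma_1=\beta(\mu-a)$ and $\sigma_2=\beta(\mu-\nu)$. By (5.2), $\Delta w=\sigma_1+N\sigma_2/2=0$, so $\mu$ is unchanged. If $\beta\leqslant1$, then (5.3) gives $a^+\leqslant\mu$. Along the search line, $\Psi$ equals a constant plus $-2\log a-N\log(w-a)$, which is strictly increasing for $a\geqslant\mu$. Hence exact line search also gives $a^+\leqslant\mu$.

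For a Dikin-type step, write $\Delta u=-\theta u$. Then $\sigma_2=-2\theta\nu$ and $\sigma_1=-2\theta\nu z^2$. Equations (5.2) and (5.3) give

$$(1-\theta)^2z^+=z-2\theta z^2-\tfrac12N\theta^2,\qquad w^+=w-2\theta(u^2+az). \tag{5.5}$$

Since $z^+>0$ and $z\leqslant1$, we have $\theta\leqslant\sqrt{2/N}\leqslant1/4$. Therefore

$$(1-\theta)^2(1-z^+)=(1-z)\big(1-2\theta(1+z)\big)+\tfrac12n\theta^2\geqslant0.$$

Thus $0<z\leqslant1$ along the whole sequence.

If $\theta\leqslant0$, then (5.5) shows that $z^+\leqslant z$ and $w^+\geqslant w$. If $\theta>0$, it shows that

$$\tfrac12N\theta^2\leqslant z-z^++2\theta,\qquad\log\frac w{w^+}\leqslant-\log(1-2\theta)\leqslant3\theta. \tag{5.6}$$

Let $H$ be the sum of the positive values of $\theta$. Only these steps reduce the gap, so $H\geqslant L/3$. As $H\leqslant P\sqrt{2/N}$, the first bound in (5.4) follows.

The Dikin-type steps form at most $M+1$ groups of consecutive steps. In each group the differences $z-z^+$ add up to less than one, and those with $\theta\leqslant0$ are nonnegative. Summing (5.6) over the steps with $\theta>0$, we get

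$$\frac{NH^2}{2P}\leqslant\frac N2\sum_{\theta>0}\theta^2\leqslant M+1+2H.$$

The function $H^2/(M+1+2H)$ is increasing in $H$. Hence $P\geqslant NL^2/(18(M+1)+12L)$, which implies the second bound. □

The Nie–Yuan algorithm generates an admissible sequence from a central pair. By [10, inequality (5.1)], each of its iterations lowers $\Psi$ by at least a positive constant that depends only on its line search parameter $\eta\in(0,1)$. By (1.3) it therefore has $P=O(\sqrt n\,L)$, and (5.4) forces $M+L=\Omega(\sqrt n\,L)$. We obtain the following.

**Corollary 9.** Fix $\eta$. For all sufficiently large $n$ and all $L\geqslant1$, the Nie–Yuan algorithm started at a central pair of $(\mathrm E_0)$ takes $\Theta(\sqrt n\,L)$ steps of each kind to divide the gap by $e^L$.

Some restriction on the centering steps is necessary for this example. After one short Dikin-type step we have $z<1$. A very long centering step can then make $u$ arbitrarily small, and one more Dikin-type step can make $a$, and hence the gap, arbitrarily small. We do not know whether (1.6) remains the worst case over all problems when such steps are allowed.

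## 6. A predictor–corrector algorithm attaining the bounds

We return to an arbitrary QSDP. For $\nu>0$, measure the deviation from the central path by $\varepsilon(\nu)=\|V^2/\nu-I\|_F$. The next estimate is of a standard kind (see, for example, [7]).

**Lemma 10.** Let $R$ commute with $V$, let $\nu'>0$, and suppose that

$$\varepsilon'=\frac1{\nu'}\Big(\|V^2+VR-\nu'I\|_F+\tfrac12\|R\|_F^2\Big)<1. \tag{6.1}$$

Then the step (1.5) leads to a strictly feasible pair with $\varepsilon(\nu')\leqslant\varepsilon'$.

*Proof.* By (1.4), $\|\mathrm dX\,\mathrm dS\|_F\leqslant\frac12(\|\mathrm dX\|_F^2+\|\mathrm dS\|_F^2)\leqslant\frac12\|R\|_F^2$. For $0\leqslant t\leqslant1$, the symmetric part of $B_t=(V+t\,\mathrm dX)(V+t\,\mathrm dS)$ is

$$G_t=V^2+tVR+\tfrac12t^2(\mathrm dX\,\mathrm dS+\mathrm dS\,\mathrm dX)\succeq(1-t)V^2+t\nu'(1-\varepsilon')I\succ0.$$

Thus $B_t$ is nonsingular, and both of its factors stay positive definite. The matrix $B_1$ is similar to the new product $XS$. Its eigenvalues $\lambda_i$ satisfy

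$$\sum_i(\lambda_i-\nu')^2=\mathrm{Tr}\big((B_1-\nu'I)^2\big)\leqslant\|G_1-\nu'I\|_F^2\leqslant(\nu'\varepsilon')^2.\qquad\square$$

Assume that $\varepsilon=\varepsilon(\nu)\leqslant1/2$, and put $U=V^2/\nu$. For the Dikin-type step $R=-\alpha V^3/\nu$ with $0<\alpha\leqslant1/8$, take $\nu'=(1-\alpha)\nu$. Then

$$V^2+VR-\nu'I=\nu(U-I)\big(I-\alpha(U+I)\big),\qquad\|R\|_F^2\leqslant\tfrac{27}8n\alpha^2\nu,$$

and so

$$\varepsilon'\leqslant\frac{(1-\frac32\alpha)\varepsilon+\frac{27}{16}n\alpha^2}{1-\alpha}\leqslant\Big(1-\frac\alpha2\Big)\varepsilon+2n\alpha^2. \tag{6.2}$$

For the Newton centering step of length one, take $\nu'=\mu$. Since $\mu$ is the mean of the eigenvalues $\lambda_i$ of $V^2$,

$$\varepsilon'=\sum_i\frac{(\lambda_i-\mu)^2}{2\mu\lambda_i}\leqslant\frac{\varepsilon^2}{2(1-\varepsilon)^2},\qquad\mu\leqslant\Big(1+\frac\varepsilon{\sqrt n}\Big)\nu. \tag{6.3}$$

The following algorithm lets the errors in (6.2) accumulate over many short steps, as is done in [8], and then removes them by one centering step. When $M<L$ it relies on the factor $1-\alpha/2$ instead, as in [3,5].

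**Algorithm 11.** The input is a central pair with $XS=\nu I$, a number $L\geqslant1$ and an integer $M\geqslant0$.

*Step 1.* If $M<L$, let $k=\lceil12nL\rceil$ and $\alpha=1/(8n)$. Otherwise let
$$J=\min\{M,\lceil17\sqrt n\,L\rceil\},\qquad k=\lceil289nL^2/J^2\rceil,\qquad\alpha=1/(8\sqrt{kn}).$$

*Step 2.* Repeat $k$ times: take the step with $R=-\alpha V^3/\nu$, then set $\nu:=(1-\alpha)\nu$.

*Step 3.* If $M<L$, stop. Otherwise set $\nu:=\mu$ and take the step with $R=\mu V^{-1}-V$.

*Step 4.* If $J$ centering steps have been taken, stop. Otherwise return to step 2.

**Theorem 12.** On every QSDP, algorithm 11 generates an admissible sequence that divides the gap by at least $e^L$. It uses at most $M$ Newton centering steps and at most

$$18\sqrt n\,L+\frac{578\,nL^2}{M+L} \tag{6.4}$$

Dikin-type steps.

*Proof.* Let $g_0$ be the initial gap. If $M<L$, then $2n\alpha^2=\alpha/4$, and (6.2) preserves $\varepsilon\leqslant1/2$. The final gap is at most $\frac32e^{-3L/2}g_0\leqslant e^{-L}g_0$. The number of steps is at most $13nL\leqslant26nL^2/(M+L)$.

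Now let $M\geqslant L$, and suppose that step 2 begins with $\varepsilon\leqslant1/32$ and $\nu=\nu_0$. Since $2kn\alpha^2=1/32$, inequality (6.2) keeps $\varepsilon\leqslant1/16$ throughout step 2. At its end, (6.3) gives

$$\mu\leqslant\nu_0\exp\Big(-k\alpha+\frac1{16\sqrt n}\Big)\leqslant\nu_0\exp\Big(-\frac1{16}\sqrt{\frac kn}\Big). \tag{6.5}$$

By (6.3) again, step 3 restores $\varepsilon\leqslant1/450<1/32$. Because $J\sqrt{k/n}\geqslant17L$, the final gap is at most $\frac{33}{32}e^{-17L/16}g_0\leqslant e^{-L}g_0$.

It remains to count the $Jk$ Dikin-type steps. We have $J\leqslant18\sqrt n\,L$. If $J<M$, then $k=1$. If $J=M$, then $Jk\leqslant J+289nL^2/M$ and $1/M\leqslant2/(M+L)$. In both cases (6.4) follows. □

Theorems 8 and 12 together prove (1.6). The derivation of (6.5) is valid for every $k\geqslant1$ with $\alpha=1/(8\sqrt{kn})$. Hence, for $k\leqslant n$, a run of $k$ Dikin-type steps from a central pair removes a fraction $\Omega(\sqrt{k/n})$ of the gap on every QSDP, and the rate $\sqrt{k/n}$ in theorem 5 is sharp.
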